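# THE TRADE-OFF BETWEEN PIVOTING AND FUNCTION EVALUATIONS IN SCALE-INVARIANT NEWTON-LIKE METHODS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider $N$ real equations in $N$ unknowns,

$$f_i(x_1,\dots,x_N)=0,\qquad i=1,\dots,N, \tag{1.1}$$

whose left-hand sides can be evaluated separately. A step of the discretized Newton's Method costs $N^2+N$ such evaluations. Brown [3] found a method whose discretized form costs only $N(N+3)/2$. It eliminates one variable per equation and makes $N-1$ pivot searches on the way.

In linear algebra pivoting controls the growth of matrix entries (see [10]), and Gram–Schmidt orthogonalization does without it. In Brown's Method the pivots also decide where the next equation is evaluated. We show that this use of pivoting is the source of the whole saving, and we measure how much a given amount of pivoting can save.

We treat all methods without memory which

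- solve every nonsingular linear system in one step;
- are unaffected when an equation is multiplied by a nonzero constant;
- choose their evaluation points continuously, except at *decisions*.

A decision has finitely or countably many outcomes, each permitted on a closed set, so that ties may be broken either way. A pivot search is one decision. The equations may be interleaved and revisited at will, and arithmetic is free.

Let $E(N,c)$ be the least worst-case number of evaluations per step for such a method with at most $c$ decisions per step. We prove that

$$E(N,0)=N^2+N, \tag{1.2}$$

$$E(N,c)=\tfrac12N(N+3)\quad\text{if and only if}\quad c\ge N-1, \tag{1.3}$$

and that, uniformly for $c\ge1$,

$$\frac{N^2}{2}+\frac{N^2}{4c+2}+N\;\le\;E(N,c)\;\le\;\frac{N^2}{2}+\frac{N^2}{4c}+O(N^{5/3}). \tag{1.4}$$

Thus, within this class, not one of Newton's evaluations can be saved without pivoting, and not one of Brown's pivot searches can be omitted without more evaluations. The excess over $N^2/2$ is asymptotic to $N^2/(4c)$ when $c\to\infty$ and $c=o(N^{1/3})$.

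Block elimination gives an excess of $N^2/(2c+2)+O(N)$. The upper bound in (1.4) comes from a new method which eliminates two blocks per decision, using decisions with countably many outcomes. We also determine the order of the saving possible with at most $L\le N$ computation paths, and prove a local form of (1.2) which assumes invariance only under changes of sign.

The closest earlier result is due to Rabin [9], who showed that $N^2/2+O(N)$ scalar products are needed to solve a linear system. The optimality of Brown's count when decisions are unlimited is essentially his result. Variants of Brown's Method, including block forms, were given by Brent [2] and Martínez [7]. Recent bounds on the order of methods for systems, such as [4], allow arbitrary rules and so do not measure branching.

The idea of bounding branching by cohomology is Smale's [11]; see [8] for scalar equations given by function values. The classes we use are familiar from Borsuk–Ulam theorems for Stiefel manifolds [5]. We know of no earlier lower bound relating pivoting to the number of evaluations for (1.1).

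**2. Notation.** Let $\mathcal A$ be the set of systems

$$f_i(x)=a_i\cdot x+\gamma_i,\qquad i=1,\dots,N,$$

whose *linear parts* $a_1,\dots,a_N$ are independent. It is an open subset of $\mathbb R^{N(N+1)}$. The root of $f\in\mathcal A$ is $r(f)$. Norms are Euclidean, and $P_K$ is the orthogonal projector onto a subspace $K$. Cohomology has coefficients in $\mathbb Z/2$.

If $N=b_1+\dots+b_p$ with integers $b_s\ge0$, put $n_s=N-b_1-\dots-b_s$. Then

$$\sum_{s=1}^p b_s(n_{s-1}+1)=N+\frac{N^2}{2}+\frac12\sum_{s=1}^p b_s^2. \tag{2.1}$$

Let $B(N,p)$ be the minimum of (2.1), attained when the $b_s$ are as nearly equal as possible. We have $B(N,1)=N^2+N$, and $B(N,p)=N(N+3)/2$ for $p\ge N$. In general

$$0\le B(N,p)-\Big(N+\frac{N^2}{2}+\frac{N^2}{2p}\Big)\le N. \tag{2.2}$$

**3. The Methods of Newton and Brown.** Both discretized methods are cases of the following block elimination, which we call Algorithm (3). Divide the equations into $p$ nonempty blocks of sizes $b_1,\dots,b_p$. Let $x^0$ be the current approximation and $h>0$ a step length. Begin with $y=x^0$ and $Z=I$.

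When block $s$ is reached, $Z$ has $n_{s-1}$ columns $z_l$. Evaluate each equation of the block at $y$ and at the points $y+hz_l$. The difference quotients form a $b_s\times n_{s-1}$ matrix. Choose $b_s$ of its columns whose determinant is largest in absolute value, and solve the linearized equations for the corresponding variables. This expresses their solution set as $y+\operatorname{range}Z$ with new $y$ and $Z$. The last block requires no choice, and the final $y$ is the new approximation.

The number of evaluations is (2.1) and the number of pivot searches is $p-1$. Newton's Method is the case $p=1$ and Brown's Method is the case $p=N$.

EXAMPLE. Let $N=2$. Three values of a linear $f_1$ determine the line $f_1=0$, and Brown's Method then evaluates $f_2$ at two distinct points of that line. These points cannot be continuous functions of the line. Indeed, turn the line through half a revolution, carrying a unit vector along. The signed distance between the points changes sign, so it vanishes somewhere on the way.

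In general we must also deal with methods which evaluate at other points, or which interleave the equations so that one can stand in for another.

**4. Description of the Class of Methods.** Fix $x^0$ and any other parameters of a step, such as $h$. We only need to describe what the step does on $\mathcal A$.

DEFINITION 4.1. A *scheme* is a rooted tree of finite height. Each node $v$ carries a nonempty set $D_v\subset\mathcal A$, consisting of the systems which may reach it. At the root this set is $\mathcal A$. There are three kinds of node.

- An *evaluation node* carries an index $i(v)$ and a map $p_v:D_v\to\mathbb R^N$. It evaluates $f_{i(v)}$ at $p_v(f)$. It has one child, with the same set.
- A *decision node* has finitely or countably many children, the union of whose sets is $D_v$.
- A *leaf* carries a map $p_v:D_v\to\mathbb R^N$, the result of the step.

We require the following.

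(I) If $f\in D_v$, and $g\in\mathcal A$ agrees with $f$ in every evaluation made on $f$ before $v$, then $g\in D_v$. Moreover $p_v(g)=p_v(f)$ when $p_v$ is defined.

(C) Each $D_v$ is closed in $\mathcal A$, and $p_v$ is continuous at evaluation nodes.

(S) The sets $D_v$, and the maps $p_v$ at evaluation nodes, are invariant under $f_i\mapsto\lambda_if_i$ for nonzero real $\lambda_1,\dots,\lambda_N$.

The scheme is *exact* if $p_v(f)=r(f)$ at every leaf. The number $E(N,c)$ is the least $m$ for which some exact scheme has at most $m$ evaluations and at most $c$ decisions on every path.

Condition (I) says that the method knows only the values it has computed. Pivoting done after the last evaluation, as in the linear solve of Newton's Method, is not counted.

Algorithm (3) is an exact scheme. Its choices are defined by weak inequalities which are unaffected by scaling. On $\mathcal A$ the chosen determinant is nonzero, so the new $y$ and $Z$ are continuous, and they too are unaffected by scaling. Hence

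$$E(N,c)\le B(N,c+1). \tag{4.1}$$

REMARK. Exactness follows from superlinear convergence if the step $F(f,x,h)$ is unaffected by scaling the equations and commutes with changes of the origin and of the unit of length. For $f\in\mathcal A$ with root $r$, and $\lambda>0$, these invariances give

$$F(f,\;r+\lambda(x-r),\;\lambda h)-r=\lambda\,\big(F(f,x,h)-r\big).$$

If the error after a step is $o(\|x-r\|+h)$, the left side is $o(\lambda)$. Therefore $F(f,x,h)=r$.

The first lemma extends (S) to zero factors.

LEMMA 4.1. Let $f\in D_v$ and $g\in\mathcal A$. Suppose $g_i=\lambda_if_i+e_i$ for each $i$, where $\lambda_i$ is any real number and $e_i$ is an affine function vanishing wherever $f_i$ was evaluated before $v$. Then $g\in D_v$, and $g$ and $f$ have the same evaluation points up to and including $v$.

*Proof.* If no $\lambda_i$ is zero, apply (I) to the system $(g_i/\lambda_i)$ and then apply (S). Otherwise approximate the $\lambda_i$ by nonzero numbers. The approximating systems are eventually nonsingular, and (C) permits passage to the limit. Q.E.D.

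We shall construct a difficult system a few equations at a time.

DEFINITION 4.2. A *position* at $v$ consists of affine functions with independent linear parts for some of the equations, called *fixed*, and a nonempty open set $O_j$ of affine functions for each remaining equation, called *free*. The *systems of the position* are the $f\in\mathcal A$ which have the prescribed fixed equations and have $f_j\in O_j$ for free $j$. We require that they all lie in $D_v$ and have the same evaluation points before $v$.

Let $K$ be the common kernel of the fixed linear parts. Its dimension $n$ is the number of free equations. For free $j$, let $T_j$ be the span of the differences of the points at which equation $j$ has been evaluated, and put

$$d_j=\dim(T_j\cap K).$$

The position is *live* if $d_j<n$ for every free $j$.

The root has a live position with no fixed equations. In a live position $K\not\subset T_j$. So for each free $j$ there is an affine function $e_j$ which vanishes at the evaluation points of equation $j$ and whose linear part is nonzero on $K$.

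LEMMA 4.2. If a live position is given at an evaluation node $v$, then $p_v$ is constant on its systems. The same data therefore form a position at the child of $v$.

*Proof.* Take two systems $f,g$ of the position. Pass from $f$ to $g$ by changing one free equation at a time. For the change of equation $j$, also form the system which has $e_j$ in that place.

The determinant of each system so obtained is a nonzero polynomial in the free equations of $f$ and $g$. Hence all are nonsingular for a dense set of pairs $(f,g)$. For such a pair, Lemma 4.1 shows that the systems before and after a change both have the same $p_v$ as the system containing $e_j$. Thus $p_v(f)=p_v(g)$ on a dense set of pairs, and by continuity on all pairs. Q.E.D.

LEMMA 4.3. A live position at a decision node becomes a live position at some child after the sets $O_j$ are shrunk.

*Proof.* The systems of the position form a nonempty open subset of the space of free equations. It is covered by countably many relatively closed sets, one for each child. By Baire's theorem one of them contains a product of nonempty open sets. Q.E.D.

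LEMMA 4.4. In a live position any free equation $i$ can be fixed so that $n$ decreases by one and every remaining $d_j$ becomes $\max(d_j-1,0)$. The new position is live.

*Proof.* Choose $f_i\in O_i$ whose linear part is nonzero on $K$ and on each nonzero space $T_j\cap K$. Only finitely many proper subspaces have to be avoided. If a free $j$ remains, then $n\ge2$ and $\max(d_j-1,0)<n-1$. Q.E.D.

LEMMA 4.5. A live position at a leaf of an exact scheme has no free equation.

*Proof.* Suppose $j$ is free. By varying the constant terms of the free equations, we can move $r(f)$ over an open subset of the solution set of the fixed equations. Since $e_j$ is not constant on that solution set, some system $f$ of the position has $e_j(r(f))\ne0$. Adding a small nonzero multiple of $e_j$ to $f_j$ changes the root and changes no computed value. This contradicts (I) and exactness. Q.E.D.

**5. The Lower Bound.** We use the following standard facts about Stiefel–Whitney classes [6].

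THEOREM 5.1. Let $V$ be a real vector bundle of rank $q\ge1$ over a compact manifold $X$.

(1) The total class $w$ is multiplicative under direct sums. If $V$ has a nowhere vanishing section, then $w_q(V)=0$.

(2) A continuous section of $V$ over a closed subset extends to $X$.

(3) Let $\beta$ be the first class of the tautological line bundle on the projective bundle $P(V)$. Then $H^*(P(V))$ is free over $H^*(X)$ with basis $1,\beta,\dots,\beta^{q-1}$, and

$$\beta^q+w_1(V)\beta^{q-1}+\dots+w_q(V)=0.$$

We identify a real line bundle with its dual. Two consequences of (3) will be needed. First, let $c_s$ be the coefficient of $\beta^{q-1}$ in $\beta^{q-1+s}$, with $c_s=0$ for $s<0$. Then $c_0=1$, and the relation gives $c_s+w_1c_{s-1}+\dots+w_qc_{s-q}=0$ for $s\ge1$. Hence

$$c_0+c_1+c_2+\dots=w(V)^{-1}. \tag{5.1}$$

Second, let $\Theta_{n,k}$ be the manifold of ordered $k$-tuples of mutually orthogonal lines in $\mathbb R^n$, and let $\alpha_i$ be the first class of the $i$th line. This manifold is an iterated projective bundle, so

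$$\alpha_1^{t_1}\cdots\alpha_k^{t_k}\ne0\qquad\text{if } 0\le t_i\le n-i\text{ for all } i. \tag{5.2}$$

The same holds with the lines taken in any order.

A *stage* is the run of evaluation nodes, possibly empty, which begins at the root or just after a decision and ends at the next decision or leaf. Denote its beginning by $v$ and its end by $v'$. The sequence of equations evaluated in a stage does not depend on the system.

Let $m_j$ be the number of evaluations of equation $j$ in the stage, not counting its first evaluation on the path. Given a position at $v$, put

$$u_j=d_j+m_j\qquad(j\text{ free}).$$

From the definitions,

$$\text{if } u_j\ge1,\text{ then equation } j \text{ is evaluated at least } u_j+1 \text{ times before } v'. \tag{5.3}$$

Each evaluation counted in $m_j$ raises $d_j$ by at most one, and a first evaluation does not raise it. Repeated use of Lemma 4.2 therefore shows that

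$$\text{if } u_j<n \text{ for all free } j,\text{ the position continues to a live position at } v'. \tag{5.4}$$

When some equations have $u_j\ge n$, we shall fix them. This makes $K$ smaller, and the method could then complete further equations cheaply within the same stage. The next lemma chooses the fixed equations so that this happens for none of the others.

LEMMA 5.1. Take a live position at the beginning $v$ of a stage and a set $S$ of $k$ free equations, $0<k<n$. Let $R$ be the set of the other free equations. Choose $f_i^0\in O_i$, $i\in S$, with linear parts independent on $K$.

Let $\Theta$ be a compact manifold. For $i\in S$, let $L_i(\theta)$ be a one-dimensional space of affine functions depending continuously on $\theta\in\Theta$. Let $\sigma_s$ be the $s$th elementary symmetric function of the classes $w_1(L_i)$. Assume that

(1) each member of $L_i(\theta)$ is a multiple of $f_i^0$ plus a function vanishing at the earlier evaluation points of equation $i$;

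(2) nonzero members of the $k$ spaces $L_i(\theta)$ have linear parts independent on $K$;

(3) there are integers $s_j\ge0$, $j\in R$, with $u_j\le n-k-1+s_j$ and $\prod_{j\in R}\sigma_{s_j}\ne0$.

Then there is a live position at $v'$ whose free equations are those of $R$.

*Proof.* For a given $\theta$, fix each equation $i\in S$ at a nonzero member of $L_i(\theta)$, and retain the sets $O_j$ for $j\in R$. We claim that this is a position at $v$ with the old evaluation points.

Let $g$ be one of its systems, and let $f$ be obtained from $g$ by putting $f_i^0$ in the places $i\in S$. For a dense set of $g$ the system $f$ is nonsingular, and so belongs to the old position. For these $g$ the claim follows from (1) and Lemma 4.1. For the others it follows from (C). Call this position $\Pi(\theta)$.

The kernels $K_\theta\subset K$ of these positions form a vector bundle of rank $q=n-k$ over $\Theta$. By (2), its orthogonal complement in $K$ is isomorphic to $\bigoplus L_i$. The inverse of its total class is therefore $1+\sigma_1+\dots+\sigma_k$.

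Let $X$ be the manifold of tuples $(\theta,(\Lambda_j)_{j\in R})$, where each $\Lambda_j$ is a line in $K_\theta$, and put $\beta_j=w_1(\Lambda_j)$. Apply Theorem 5.1(3) and (5.1) once for each $j$. The coefficient of $\prod\beta_j^{q-1}$ in $\prod\beta_j^{q-1+s_j}$ is then seen to be $\prod\sigma_{s_j}$. By assumption (3),

$$\prod_{j\in R}\beta_j^{u_j}\ne0. \tag{5.5}$$

For $j\in R$ choose a linear projection $\pi_j$ of $\mathbb R^N$ onto $K$ with $\pi_j(T_j)=T_j\cap K$, where $T_j$ is taken at $v$. Such a projection exists because a complement of $T_j\cap K$ in $T_j$ meets $K$ only at zero.

Let $v=v_0,v_1,\dots,v_m=v'$ be the successive nodes. We construct closed sets $X\supset Z_0\supset\dots\supset Z_m$ with the following properties at each point of $Z_t$.

(a) $\Pi(\theta)$ is a position at $v_t$. Its evaluation points are independent of the chosen members of the $L_i(\theta)$ and are continuous on $Z_t$.

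(b) For $j\in R$, the line $\Lambda_j$ is orthogonal to $\pi_j(p-p')$ for any two points $p,p'$ at which equation $j$ was evaluated before $v_t$.

Since $\pi_j$ is the identity on $\Lambda_j$, property (b) shows that $\Lambda_j$ is not in the span of these differences. As $\Lambda_j\subset K_\theta$, the position in (a) is live.

Let $Z_0$ be defined by $\Lambda_j\perp T_j\cap K$ for all $j\in R$. This is the common zero set of $d_j$ sections of each bundle $\Lambda_j$, and it has properties (a) and (b).

Suppose $Z_t$ has been constructed, with $t<m$. By Lemma 4.2, $p_{v_t}$ takes a single value $p$ on the systems of $\Pi(\theta)$. By (S), this value does not depend on the chosen members of the $L_i(\theta)$. To see that it is continuous on $Z_t$, choose these members continuously near a given point. Also choose functions $f_j\in O_j$, $j\in R$, which make the system nonsingular at that point. The system remains nonsingular nearby, and (C) applies.

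If $v_t$ evaluates an equation $j\in R$ whose first evaluation was made earlier, at $p'$, then

$$z\longmapsto z\cdot\pi_j(p-p'),\qquad z\in\Lambda_j,$$

is a section of $\Lambda_j$ over $Z_t$. Let $Z_{t+1}$ be its zero set in $Z_t$, and extend the section to $X$. In every other case let $Z_{t+1}=Z_t$. Properties (a) and (b) persist.

The set $Z_m$ is thus the common zero set on $X$ of $u_j$ sections of each $\Lambda_j$. By (5.5) and Theorem 5.1(1) it is not empty. Any of its points gives the required position. Q.E.D.

THEOREM 5.2. For all $N\ge1$ and $c\ge0$,

$$E(N,c)\ge B(N,2c+1).$$

In particular $E(N,0)=N^2+N$.

*Proof.* Start with the live position at the root of an exact scheme. We carry it through each stage in two phases, and through each decision by Lemma 4.3.

*First phase.* As long as some free equation $i$ has $d_i>0$ and $u_i\ge n$, fix it by Lemma 4.4, and update $n$, the $d_j$ and the $u_j$. Such an equation has had $d_i>0$ throughout the phase, so $u_i-n$ has not changed. Let $n'$ be the value of $n$ at the beginning of the phase. Then $u_i\ge n'$ held at the beginning. By (5.3), each equation fixed in this phase is evaluated at least $n'+1$ times.

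*Second phase.* Let $S$ be the set of free equations which now have $u_i\ge n$, and let $k=|S|$. Each of them is evaluated at least $n+1$ times, and each has $d_i=0$. If $k=0$, use (5.4). If $k=n$, fix all the equations at any system of the position and follow that system to $v'$.

Otherwise let $\Theta$ be the manifold of tuples $(\theta_i)_{i\in S}$ of mutually orthogonal lines in $K$. Since $T_i\cap K=0$, there is a projection $\pi_i$ onto $K$ which annihilates $T_i$. Let $p_i$ be an earlier evaluation point of equation $i$, or any point if there is none. Put

$$L_i(\theta)=\{\,x\mapsto z\cdot\pi_i(x-p_i)\;:\;z\in\theta_i\,\}.$$

Conditions (1) and (2) of Lemma 5.1 hold. Each of the $n-k$ other free equations has $u_j\le n-1$, so we may take $s_j=k$. Condition (3) becomes

$$(\alpha_1\cdots\alpha_k)^{n-k}\ne0,$$

which is true by (5.2). In every case we reach a live position at $v'$, having fixed exactly the equations of $S$ in this phase.

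When we arrive at a leaf, all equations are fixed, by Lemma 4.5. There have been at most $c+1$ stages. The first phase of the first stage is empty, because all $d_j$ vanish at the root. So the phases divide the equations into at most $2c+1$ blocks, of sizes $b_s$ say. Every equation of block $s$ is evaluated at least $n_{s-1}+1$ times on the path, and the result follows from (2.1). For $c=0$ the bound agrees with (4.1). Q.E.D.

With (2.2), this proves the lower bound in (1.4).

REMARK. Suppose that on each path all evaluations of any one equation lie in a single stage. Then $d_i>0$ implies $m_i=0$ and $u_i<n$, so every first phase is empty. The bound becomes $B(N,c+1)$. Among such schemes Algorithm (3) is exactly optimal for every $N$ and $c$.

THEOREM 5.3. $E(N,c)=N(N+3)/2$ if and only if $c\ge N-1$.

*Proof.* Sufficiency follows from (4.1) and Theorem 5.2. Conversely, take an exact scheme with at most

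$$(N+1)+N+\dots+2=\tfrac12N(N+3)$$

evaluations on every path. We show that a live position can be carried through each stage by fixing at most one equation, in such a way that an equation fixed when $n$ are free is evaluated at least $n+1$ times by the end of that stage. Lemmas 4.3 and 4.5 then give a path with at least $N$ stages.

Suppose this has been done up to the beginning of a stage, with $n\ge1$ equations free. If we continued from there as in Theorem 5.2, we would reach a leaf on whose path the free equations, in some order, are evaluated at least $n+1,n,\dots,2$ times. The equations already fixed are evaluated at least $N+1,\dots,n+2$ times. All these bounds must therefore be equalities. That path contains the present stage. By (5.3), the numbers $u_j$, in decreasing order, are at most $n,n-1,\dots,1$.

If all $u_j<n$, use (5.4). Otherwise exactly one equation $i$ has $u_i=n$, and it is evaluated at least $n+1$ times. If $n=1$, fix it by Lemma 4.4 and follow the resulting system.

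If $n\ge2$, choose $f_i^0\in O_i$ so that the linear parts of $f_i^0$ and $e_i$ are independent on $K$. Apply Lemma 5.1 with $S=\{i\}$, with $\Theta$ the projective line of $\operatorname{span}(f_i^0,e_i)$, and with $L_i$ the tautological bundle. Take $s_j=1$ for an equation with the second largest $u_j$, and $s_j=0$ for the rest. Condition (3) holds because $w_1(L_i)\ne0$. Q.E.D.

**6. A Method with Two Blocks per Decision.** The proof of Theorem 5.2 concedes two blocks in each stage, whereas Algorithm (3) eliminates one. We now show that two are possible. Each equation is given its own directions, slightly more than it needs. These cannot be adequate for every system, but their total shortfall can be kept small and repaired after the next decision.

We use the elementary properties of semialgebraic sets [1]. They are closed under projection and Boolean operations. Dimension does not increase under semialgebraic maps, and the dimension of a set is at most that of its image plus the largest dimension of a fibre. A semialgebraic set of less than full dimension is nowhere dense. Every semialgebraic set is a countable union of compact sets.

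For a subspace $K\subset\mathbb R^N$ and a matrix $R$ with $N$ rows, put

$$\operatorname{def}(K,R)=\dim K-\operatorname{rank}(P_KR).$$

LEMMA 6.1. Let $\mathcal K$ be a semialgebraic family, of dimension at most $D$, of subspaces of dimension at most $m-\ell$, where $\ell\ge0$. For all tuples $(R_1,\dots,R_b)$ of $N\times m$ matrices outside a nowhere dense set,

$$\sum_j\operatorname{def}(K,R_j)\le\frac{D}{\ell+1}\qquad\text{for every }K\in\mathcal K.$$

In particular the $R_j$ may be taken rational.

*Proof.* Fix $K$, of dimension $q$. The condition $\operatorname{def}(K,R_j)=\delta_j$ has codimension $\delta_j(m-q+\delta_j)\ge\delta_j(\ell+1)$. The tuples which violate the inequality for this $K$ thus have codimension greater than $D$. Their union over $K\in\mathcal K$ is semialgebraic and has positive codimension. Q.E.D.

Let $2\le2c\le N$ and $\ell=\lceil N^{2/3}\rceil$. Divide the equations, in order, into blocks $I_1,\dots,I_{2c}$ of sizes $b_s$ as nearly equal as possible. Let $K_s$ be the common kernel of the linear parts in the first $s$ blocks, so that $\dim K_s=n_s$.

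First evaluate every equation at the origin. To *probe* equation $j$ with a matrix $V$ is to evaluate it at the columns of $V$. This determines the projection of $a_j$ on the range of $V$.

We perform the following steps for $t=1,\dots,c$. On entry, $K=K_{2t-2}$ is determined by the values already computed. We also have constant matrices $R_j$, $j\in I_{2t-1}$, with $n_{2t-2}+\ell$ columns, such that

$$\sum_{j\in I_{2t-1}}\operatorname{def}(K,R_j)\le\ell \tag{6.1}$$

for every system reaching this point. For $t=1$ any matrices of rank $N$ will do.

*Step 1.* Probe each $j\in I_{2t-1}$ with $V_j=P_KR_j$. Let $\omega_j$ be the $n_{2t-2}$th largest singular value of $V_j$, and form

$$M=\sum_{j\in I_{2t-1}}\omega_j\,\frac{(P_Ka_j)(P_Ka_j)^T}{\|P_Ka_j\|^2}.$$

The vectors $P_Ka_j$ are independent, so $M$ is a continuous function of $f$. It is unaffected by scaling. It is determined by the computed values, because $\omega_j>0$ only when $V_j$ has range $K$. By (6.1), its rank is at least $b_{2t-1}-\ell$.

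*Step 2.* If $b_{2t-1}\le\ell$, put $G=P_K$. Otherwise let $\mu>0$ be the $(b_{2t-1}-\ell)$th largest eigenvalue of $M$, and let $G$ be the positive part of the symmetric matrix $\mu P_K-M$. In both cases $G$ is continuous in $f$, and its range $Y$ satisfies

$$K_{2t-1}\subset Y\subset K,\qquad \dim Y\le n_{2t-1}+\ell.$$

Apply Lemma 6.1 to the family of all subspaces of dimension at most $n_{2t-1}+\ell$, for which $D\le N^2/4$. It gives constant matrices $R_j$, $j\in I_{2t}$, with $n_{2t-1}+2\ell$ columns, such that always

$$\sum_{j\in I_{2t}}\operatorname{def}(Y,R_j)\le\frac{N^2}{4\ell}\le\frac{\ell^2}{4}.$$

Probe each $j\in I_{2t}$ with $V_j=GR_j$. This matrix has the same rank as $P_YR_j$.

*Step 3.* We now make the decision. Let $j$ run over $I_{2t-1}\cup I_{2t}$. Put $Y_j=K$ in the first of these blocks and $Y_j=Y$ in the second. Let $W_j\subset Y_j$ be the range of $V_j$, and let $\delta_j=\dim Y_j-\dim W_j$. Since $\ell\ge2$,

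$$\sum_j\delta_j\le\ell+\ell^2/4\le\ell^2. \tag{6.2}$$

A *record* of $f$ is a tuple $\xi=(P_K,G,(V_j),(y_j))$, where each $y_j$ is a unit vector with $P_{W_j}a_j\in\mathbb Ry_j$. The records of $f$ depend only on the computed values and are unaffected by scaling. They lie in the semialgebraic set $\Xi$ of all tuples of this shape which satisfy $Y\subset K$, $W_j\subset Y_j$ and (6.2).

For $\xi\in\Xi$, let $\mathcal K(\xi)$ consist of the subspaces of dimension $n_{2t}$ having the form

$$\{x\in Y:\ z_j\cdot x=0\text{ for all }j\},\qquad z_j\in\mathbb Ry_j+(Y_j\cap W_j^\perp).$$

Only the span of each $z_j$ matters, so $\dim\mathcal K(\xi)\le\sum\delta_j\le\ell^2$. If $\xi$ is a record of $f$, the choice $z_j=P_{Y_j}a_j$ shows that $K_{2t}\in\mathcal K(\xi)$.

A *label* of $\xi$ consists of

- the ranks of $G$ and of the $V_j$;
- rational matrices $Q_j$ with $\delta_j$ columns such that $W_j+\operatorname{range}(P_{Y_j}Q_j)=Y_j$;
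- if $t<c$, rational matrices $R_i$, $i\in I_{2t+1}$, with $n_{2t}+\ell$ columns, such that $\sum_i\operatorname{def}(K',R_i)\le\ell$ for all $K'\in\mathcal K(\xi)$.

By Lemma 6.1 every $\xi$ has a label. There are countably many labels. The set of $\xi$ admitting a given label is semialgebraic, and we write it as a countable union of compact sets $C$. An outcome of the decision is a label together with one of its sets $C$. It is permitted for $f$ when $f$ has a record in $C$.

These outcomes cover all systems reaching the decision, and they satisfy (I) and (S). Each is permitted on a closed set. To see this, take a convergent sequence of systems with records in $C$, and pass to a subsequence along which the records converge in $C$. The matrices $P_K,G,V_j$ are continuous in $f$. The projectors $P_{W_j}$ are continuous on $C$, where the ranks are constant. Hence the limiting tuple is a record of the limiting system.

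*Step 4.* Probe each $j\in I_{2t-1}\cup I_{2t}$ with $P_{Y_j}Q_j$. These matrices are continuous in $f$, since the rank of $G$ is now constant. Each $P_{Y_j}a_j$ is then known, and so is $K_{2t}$. The label supplies (6.1) for the next value of $t$.

After these steps have been done for $t=c$, let $g_j\ne0$ be the projection of $a_j$ on the common kernel of $a_1,\dots,a_{j-1}$. That kernel lies in $Y_j$, so the $g_j$ are determined successively by the computed values. Starting from $x^{(0)}=0$, put

$$x^{(j)}=x^{(j-1)}-f_j(x^{(j-1)})\,\frac{g_j}{\|g_j\|^2},\qquad j=1,\dots,N.$$

These points are continuous in $f$ and unaffected by scaling, and $x^{(j)}$ satisfies the first $j$ equations. Thus $x^{(N)}=r(f)$. We call this scheme Algorithm (6).

THEOREM 6.1. Uniformly for $c\ge1$,

$$E(N,c)\le\frac{N^2}{2}+\frac{N^2}{4c}+O(N^{5/3}).$$

*Proof.* We may assume $N\ge2$. For $2c\le N$, Algorithm (6) is an exact scheme with $c$ decisions. By (6.2), its number of evaluations is at most

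$$2N+\sum_sb_s(n_{s-1}+2\ell)+c\ell^2=B(N,2c)+N+2N\ell+c\ell^2.$$

With (2.2), this proves the assertion for $c\le c_0=\lfloor N^{1/3}\rfloor$. For larger $c$, use $E(N,c)\le E(N,c_0)$ and $N^2/c_0=O(N^{5/3})$. Q.E.D.

**7. Two Complements.** So far a decision could have any number of outcomes. The next theorem counts outcomes instead. It shows that saving a fixed fraction of Newton's evaluations requires a number of computation paths at least proportional to $N$.

THEOREM 7.1. Let $2\le L\le N$ and $q=\lfloor L/2\rfloor$. Every exact scheme with at most $L$ leaves has a path with at least $(N-L+1)^2$ evaluations. Some such scheme has at most

$$N^2+N-q\lfloor(N-q)/2\rfloor$$

evaluations on every path. Hence the greatest possible saving over Newton's Method lies between two absolute positive multiples of $NL$.

*Proof.* Suppose every path has fewer than $(N-L+1)^2$ evaluations. On each path at least $L$ equations are then evaluated at most $N-L$ times. We can therefore assign to each leaf $\lambda$ such an equation $i_\lambda$, with different equations for different leaves. Let $R(v)$ be the set of equations assigned to leaves at or below $v$.

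For an orthonormal basis $a_1,\dots,a_N$, define a system $f^v$ by

$$f^v_i(x)=1+a_i\cdot x\quad(i\in R(v)),\qquad f^v_i(x)=a_i\cdot x\quad(i\notin R(v)).$$

Consider the bases for which $f^v\in D_v$, and for which $a_i\cdot p=0$ whenever an equation $i\in R(v)$ was evaluated at $p$ before $v$. This is a closed condition. On these bases, changing the sign of an $a_i$ preserves the condition and the evaluation points through $v$. This follows from (I) if $i\in R(v)$, and from (S) otherwise. The condition thus defines a closed set $Z_v\subset\Theta_{N,N}$.

Let $L_i$ be the bundle of the $i$th line. Let $m_\lambda(v)$ count the evaluations of equation $i_\lambda$ on the path from $v$ to $\lambda$, including $v$. We claim that

$$\bigoplus_{\lambda\text{ at or below }v}L_{i_\lambda}^{\oplus m_\lambda(v)}$$

has a section which vanishes nowhere on $Z_v$. We proceed upward from the leaves, extending sections to $\Theta_{N,N}$ as we go.

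At a leaf $Z_v$ is empty, because replacing $a_{i_\lambda}$ by $-a_{i_\lambda}$ would change the root and no computed value.

At a node evaluating some $i\in R(v)$, the child's set is the zero set in $Z_v$ of the section $z\mapsto z\cdot p_v(f^v)$ of $L_i$. Adjoin this section to that of the child. At other evaluation nodes nothing changes.

At a decision, $f^v$ lies in $D_{v'}$ for some child $v'$. By Lemma 4.1 so does $f^{v'}$, with the same evaluation points. Hence the sets $Z_{v'}$ of the children cover $Z_v$, and we take the direct sum of their sections.

At the root $Z_v=\Theta_{N,N}$, so the claim gives $\prod_\lambda\alpha_{i_\lambda}^{m_\lambda}=0$. There are at most $L$ factors and each exponent is at most $N-L$. This contradicts (5.2).

For the upper bound put $\ell=\lceil(N-q)/2\rceil$. The $q$-dimensional subspaces form a family of dimension $q(N-q)<L(\ell+1)$. By Lemma 6.1 there are matrices $R_1,\dots,R_L$ with $q+\ell$ columns such that every such subspace $K$ has $\operatorname{def}(K,R_\lambda)=0$ for some $\lambda$.

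Evaluate each of the first $N-q$ equations at $N+1$ fixed affinely independent points. Write their solution set as $y+K$ with $y\perp K$. Choose $\lambda$ to maximize the $q$th singular value of $P_KR_\lambda$. Evaluate each remaining equation at $y$ and at $y$ plus each column of $P_KR_\lambda$. This is an exact scheme, and it saves $q(N-q-\ell)$ evaluations. Q.E.D.

When there are no decisions, neither exactness nor the full strength of (S) is needed. The following version allows, for example, a step length proportional to $\|f(x^0)\|$.

THEOREM 7.2. Consider a scheme without decisions, with (S) required only for factors $\pm1$. Suppose some equation is evaluated at most $N$ times. Then for every $x^0$ and $\varepsilon>0$ there is $f\in\mathcal A$, with mutually orthogonal linear parts and $\|r(f)-x^0\|\le\varepsilon$, for which the result is at distance at least $\varepsilon/2$ from $r(f)$. If all evaluation points lie within $C\varepsilon$ of $x^0$, the Jacobian of $f$ has condition number at most $\max(2,C+1)$.

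*Proof.* Let the equation be the last. For an orthonormal basis $a_1,\dots,a_N$ put $f_i(x)=a_i\cdot(x-x^0)$ for $i<N$. By (I), the point $p$ at which equation $N$ is first evaluated does not depend on $f_N$. It is therefore a continuous function on $\Theta_{N,N}$. If the equation is never evaluated, take $p=x^0$. Put

$$f_N(x)=\varepsilon+a_N\cdot(x-p).$$

Follow the scheme, and at each node keep the closed set of bases for which all values of $f_N$ so far equal $\varepsilon$. On this set the next evaluation point $p'$ does not depend on the signs of the $a_i$. This holds by hypothesis for $i<N$, and by (I) for $i=N$.

Each further evaluation of $f_N$ thus imposes the vanishing of a section $z\mapsto z\cdot(p'-p)$ of the $N$th line bundle, which we extend to $\Theta_{N,N}$. There are at most $N-1$ such sections, and $\alpha_N^{N-1}\ne0$ by (5.2). So for some basis all evaluation points of $f_N$ lie in one hyperplane $a_N\cdot(x-x^0)=\tau$, where $\tau=a_N\cdot(p-x^0)$.

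At least two of the numbers $\rho=-\varepsilon,0,\varepsilon$ satisfy $|\tau-\rho|\ge\varepsilon/2$. For each of these two, replace $f_N$ by

$$\varepsilon\,\frac{a_N\cdot(x-x^0)-\rho}{\tau-\rho}.$$

No computed value changes, so the two systems have the same result. Their roots $x^0+\rho a_N$ are at least $\varepsilon$ apart, and one of them is missed by at least $\varepsilon/2$. Finally, if $|\tau|\le C\varepsilon$, the last linear part has length between $1/(C+1)$ and $2$. Q.E.D.

**8. Numerical Values.** Table 1 shows the lower bounds of Theorems 5.2 and 5.3 for one hundred equations, together with the cost of Algorithm (3). The advantage of Algorithm (6) is asymptotic and does not appear at this size. It serves to establish the constant in (1.4), and we make no claim about its numerical behavior.

TABLE 1

*Bounds for $E(100,c)$*

| Decisions $c$ | Lower bound | Algorithm (3) |
|---|---|---|
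| 0 (Newton) | 10100 | 10100 |
| 1 | 6767 | 7600 |
| 2 | 6100 | 6767 |
| 4 | 5656 | 6100 |
| 9 | 5365 | 5600 |
| 24 | 5203 | 5300 |
| 98 | 5151 | 5151 |
| 99 (Brown) | 5150 | 5150 |

REMARK. Our bounds concern the worst case. Elimination in a fixed order attains Brown's count with no decisions if it is allowed to break down on a set of measure zero.

Some invariance hypothesis is also needed for (1.2). One can determine the first $N-1$ equations completely, take the point $y$ of their common line nearest $x^0$ and the vector $z$ of their signed maximal minors, and evaluate $f_N$ at $y$ and $y+z$. This uses $N^2+1$ evaluations and no decision, but $z$ changes sign with $f_1$. We do not know whether a method without decisions and without any invariance can save a fixed fraction of $N^2$. Nor have we determined, for fixed $c\ge1$, where the excess lies between $N^2/(4c+2)$ and $N^2/(4c)$.
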